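# A Gale–Ryser Theorem for Random Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mimicking method of Karp, Motwani and Nisan replaces the random capacities of a transportation problem by their means. We ask which deterministic problem has the same answer as the random one when the supplies and demands are arbitrary positive integers, fixed in advance. Each edge is present independently with probability $p$, and the capacities are i.i.d. integers bounded by a constant. We show that, when the expected degrees tend to infinity, the maximum flow between $m$ sources and $n$ sinks is the least of $m+n+4$ explicit expectations, up to rounding and a factor $1+o(1)$ in $p$.

This locates a sharp feasibility threshold for all supplies and demands with equal totals. It also gives the sharp threshold for an $f$-factor in $G_{n,p}$, for every positive degree sequence $f$ with even sum. Finally, we determine the best constant in the $D$-realizability hypothesis of Karp, Motwani and Nisan. For capacities in $\{0,\dots,K\}$ with mean $1+\alpha>1$ and variance $\sigma^2$, it is $\sigma^2/(2\pi\alpha)+O(K)$.

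## 1. Introduction

Karp, Motwani and Nisan [KMN] solve flow problems with random capacities by imitating the solution of a *deterministic relaxation*, in which each capacity is replaced by its mean. For the directed transportation problem they require some room to spare. The mean capacity must exceed 1, and the supplies and demands must be realizable by a 0/1 matrix after a sufficiently large constant has been subtracted from each.

Some such hypothesis is needed, because the relaxation can give the wrong answer. Take $n$ sinks of demand 1, two sources of supply $3n/8$, and $n/4$ sources of supply 1. Let each edge have capacity 1 with probability $p$, and 0 otherwise. The relaxation is feasible for $p\ge 3/8$. At $p=0.45$, moreover, every node is likely to have more incident capacity than it needs. Yet about $(1-p)^2n$ sinks are adjacent to neither large source, so the network is almost surely infeasible for every fixed $p<1/2$.

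What, then, is the correct deterministic problem? We show that it is obtained in three steps:

1. Sort the supplies and the demands.
2. Write down the Gale–Ryser bounds, once from the side of the sources and once from the side of the sinks, and two bounds that treat each node separately.
3. Take expectations *after* truncating the capacity at each node by its supply or demand.

The rest of this section gives the definitions and describes our results. In §2 we compare random networks of slightly different densities. In §3 we prove the formula for the maximum flow and derive the feasibility threshold. We treat factors of random graphs in §4 and the realizability constant in §5. Open questions are collected in §6.

### 1.1. Problem definitions

*Transportation problem.* The sources $S=\{1,\dots,m\}$ have integer supplies $a_1\ge\dots\ge a_m\ge1$, with total $A$. The sinks $T=\{1,\dots,n\}$ have integer demands $b_1\ge\dots\ge b_n\ge1$, with total $B$. The edge from source $i$ to sink $j$ has capacity $c_{ij}$.

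Let $V$ be the largest value of a flow that respects the capacities, sends at most $a_i$ from each source $i$, and delivers at most $b_j$ to each sink $j$. The instance is *feasible* if $V=A=B$. Expressions such as $a(X)$ and $c(X,Y)$ denote sums. We always write $x=|X|$ and $y=|Y|$. The max-flow min-cut theorem takes the following form.

**THEOREM 1.1 (Min-Cut Theorem).** *$V$ is the minimum, over $X\subseteq S$ and $Y\subseteq T$, of*
$$\operatorname{cut}(X,Y)=a(S\setminus X)+b(T\setminus Y)+c(X,Y).$$

*Probabilistic formulation.* Let $\nu$ be a distribution on $\{1,\dots,K\}$. At *density* $p$, each capacity is independently 0 with probability $1-p$, and is otherwise drawn from $\nu$. We write $\mathrm P_p$ and $\mathrm E_p$ for probability and expectation at this density. "With high probability" means with probability tending to 1.

*The truncated relaxation.* Let $Z_k$ be a sum of $k$ independent capacities. Put $R_i=\sum_j\min(b_j,c_{ij})$ and $R'_j=\sum_i\min(a_i,c_{ij})$. Define $v(p)$ to be the least of the following numbers:

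$$\sum_{i>k}a_i+\sum_j\mathrm E_p\min(b_j,Z_k),\qquad 0\le k\le m,\tag{1}$$

$$\sum_{j>l}b_j+\sum_i\mathrm E_p\min(a_i,Z_l),\qquad 0\le l\le n,\tag{2}$$

$$\sum_i\mathrm E_p\min(a_i,R_i),\qquad\sum_j\mathrm E_p\min(b_j,R'_j).\tag{3}$$

The function $v$ is nondecreasing and can be evaluated by convolution. When $K=1$, the terms (3) already occur in (1) and (2). When $K=p=1$, the terms (1) are those of the Gale–Ryser theorem [Ga, Ry].

### 1.2. Previous work and main results

Erdős and Rényi [ER1, ER2] found the thresholds for perfect matchings in random bipartite graphs and in $G_{n,p}$. Shamir and Upfal [SU] extended the latter to $f$-factors with bounded $f$. In these results the obstruction is a vertex of small degree. The theorem of Park and Pham [PP] applies to every increasing property, but it locates a threshold only within a logarithmic factor.

Hassin and Zemel [HZ] and Karp, Motwani and Nisan [KMN] gave sufficient conditions for a random transportation problem to be feasible, together with linear time algorithms. For locally tree-like networks with bounded mean degree, Leconte, Lelarge and Massoulié [LLM] computed the maximum flow to first order by belief propagation. Expectations taken at one vertex at a time are also familiar from relaxations for stochastic matching, where they lead to approximation guarantees [GKS].

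Our main results are as follows, with $K$ fixed throughout.

- If $p\min(m,n)\to\infty$, then $v$ predicts the maximum flow up to rounding and an arbitrarily small relative change in $p$ (Theorem 3.1). Nothing is assumed about the sizes or the regularity of the supplies and demands. There is no further additive error, so the formula detects a single unshipped unit.
- When $A=B$, feasibility has a sharp threshold at the density where $v$ passes $A-1$ (Theorem 3.2). In the example above this density tends to $1/2$.
- The same inequalities give the sharp threshold for every positive degree sequence with even sum to be realized inside $G_{n,p}$ (Theorem 4.1).
- An exact criterion identifies the integers $D\ge1$ for which $D$-realizability guarantees feasibility, and we find the least one to within $O(K)$ (Theorem 5.1).

Our concern is the value of the flow, and we do not give a new algorithm. A maximum flow can now be found in almost-linear time in any such instance [CKL].

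## 2. Preliminaries

In this section the *coordinates* are independent random variables. Each is 0 with probability $1-p$, and otherwise has a distribution on $\{1,\dots,K\}$ that may depend on the coordinate but not on $p$.

A function is *decreasing* if changing a coordinate from 0 to a positive value never increases it. It is *$L$-decreasing* if, in addition, such a change lowers it by at most $L$. An event is decreasing if its indicator is.

Fix $0<\varepsilon\le1/8$ and put
$$p_r=(1+\varepsilon)^rp,\qquad\theta=\frac{\varepsilon}{1+\varepsilon},\qquad\lambda=\frac{\varepsilon}{2K},\qquad\kappa_0=\frac{\varepsilon\theta^2}{8K\log(1/\theta)}.$$
Every density that appears is assumed to be at most 1. Note that $p_5\le2p$. We shall use the bounds
$$1-t\ge e^{-t/\theta}\quad\Big(0\le t\le\frac1{1+\varepsilon}\Big),\qquad\sum_{i\le r}\binom Ni\le\Big(\frac{eN}{r}\Big)^r\quad(0<r\le N,\ r\text{ real}).$$

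### 2.1. Comparing two densities

Part (a) of the next lemma is a version of a standard inequality in percolation [Gr, Chapter 2]. Part (b) is a version of the bicriterion concentration inequality of Alon et al. [AGP]. We include short proofs of the forms we need.

**LEMMA 2.1 (Comparison Lemma).**

*(a) For a decreasing event $\mathcal E$, we have $\mathrm P_{p_1}[\mathcal E]\le\mathrm P_p[\mathcal E]^{1+\varepsilon}$.*

*(b) If $F$ is $2K$-decreasing and $t\ge0$, then*
$$\mathrm P_{p_1}[F\ge\mathrm E_pF+t]\le e^{-\lambda t},\qquad\mathrm P_p[F\le\mathrm E_{p_1}F-t]\le e^{-\lambda t}.$$

*(c) If $Z$ is a sum of coordinates, $h\ge1$ is an integer and $\tau\ge0$, then*
$$\mathrm P_{p_1}[Z<h+\tau]\le\theta^{-\tau-1}\,\mathrm P_p[Z<h].$$

PROOF. (a) We show that $\mathrm E_{p_1}\phi^{1+\varepsilon}\le(\mathrm E_p\phi)^{1+\varepsilon}$ for every nonnegative decreasing $\phi$. Averaging over one coordinate preserves this hypothesis, so by induction it suffices to treat a single coordinate. We may assume $\phi(0)=1$. Let $u$ be the mean of $1-\phi$ given that the coordinate is positive. Then
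$$\mathrm E_{p_1}\phi^{1+\varepsilon}\le1-(1+\varepsilon)pu\le(1-pu)^{1+\varepsilon}.$$

(b) By Markov's inequality it suffices to prove
$$\mathrm E_{p_1}e^{\lambda F}\le e^{\lambda\mathrm E_pF},\qquad\mathrm E_pe^{-\lambda F}\le e^{-\lambda\mathrm E_{p_1}F}.$$
Again we need only treat one coordinate. At a positive value, $\Delta=\lambda(F(0)-F)$ lies in $[0,\varepsilon]$. Hence $(1+\varepsilon)(1-e^{-\Delta})\ge\Delta$ and $e^\Delta-1\le(1+\varepsilon)\Delta$. Average these inequalities and apply $1+u\le e^u$.

(c) Setting each coordinate to zero independently with probability $\theta$ turns density $p_1$ into density $p$. With probability at least $\theta^{\lceil\tau\rceil}$ this erases the first $\lceil\tau\rceil$ positive summands, or all of them if there are fewer. If $Z<h+\tau$ held before, then $Z<h$ holds afterwards. □

### 2.2. Shifting a demand

A small increase in density pays for a proportional increase in demand, however unlikely a shortfall may be.

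**LEMMA 2.2 (Shift Lemma).** *Let $Z$ be a sum of $k$ coordinates, and let $h\ge1$ be an integer.*

*(a) For $p<q$, we have $\mathrm E_p(h-Z)^+-\mathrm E_q(h-Z)^+\ge(q-p)k\,\mathrm P_q[Z<h]$.*

*(b) $\mathrm E_{p_4}(h+\kappa_0pk-Z)^+\le\mathrm E_p(h-Z)^+$.*

PROOF. (a) Making one coordinate positive lowers $(h-Z)^+$ by at least 1 whenever the others sum to less than $h$. Therefore
$$-\frac{d}{dt}\mathrm E_t(h-Z)^+\ge k\,\mathrm P_t[Z<h]\ge k\,\mathrm P_q[Z<h]\qquad(t\le q).$$

(b) Put $\tau=\kappa_0pk$ and $u=\mathrm P_{p_1}[Z<h]$. We claim that
$$\mathrm P_{p_4}[Z<h+\tau]\le u/\theta.$$
This is trivial if $u\ge\theta$. Otherwise let $M=\mathrm E_{p_3}Z\ge pk$. Markov's inequality gives $h\le(1+\varepsilon)\mathrm E_{p_1}Z=(1-\theta)M$, and we have $\tau\le\theta M/2$.

Let $w=\mathrm P_{p_3}[Z<h+\tau]$. The Chernoff bound gives $w\le e^{-\theta^2pk/(8K)}$, and Lemma 2.1(c) gives $w\le\theta^{-\tau-1}u$. By Lemma 2.1(a) and the choice of $\kappa_0$,
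$$\mathrm P_{p_4}[Z<h+\tau]\le w\cdot w^\varepsilon\le\theta^{-\tau-1}u\,e^{-\varepsilon\theta^2pk/(8K)}=u/\theta.$$
This proves the claim. It follows that
$$\mathrm E_{p_4}(h+\tau-Z)^+\le\mathrm E_{p_1}(h-Z)^++\tau u/\theta.$$
Since $\tau/\theta\le\varepsilon pk$, part (a) completes the proof. □

## 3. The directed transportation problem

Consider instances that satisfy the following conditions:

(a) the supplies and demands are positive integers, chosen before the capacities;

(b) the capacities are drawn at density $p$, as in §1.1;

(c) $K$ is fixed, while $m,n,a,b,\nu$ and $p$ may all vary.

Put $d=p\min(m,n)$.

**THEOREM 3.1 (Max-Flow Theorem).** *Assume (a)–(c) and fix $\varepsilon>0$. As $d\to\infty$, with high probability*
$$v\Big(\frac p{1+\varepsilon}\Big)\le V\le\big\lceil v\big((1+\varepsilon)p\big)\big\rceil,$$
*the upper bound being asserted when $(1+\varepsilon)p\le1$. The convergence is uniform in all the other data.*

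When $A=B$, let $p^*=\inf\{p:v(p)>A-1\}$, with $p^*=1$ if there is no such $p$.

**THEOREM 3.2 (Threshold Theorem).** *Assume (a)–(c) and $A=B$. Fix $\varepsilon>0$ and let $\max(m,n)\to\infty$. The instance is feasible with high probability if $(1+\varepsilon)p^*\le p\le1$. It is infeasible with high probability if $p\le p^*/(1+\varepsilon)$.*

For use in §4, we carry out the analysis in a second model as well. In the *symmetric model*, $m=n$, $a=b$ and $c_{ij}=c_{ji}$, and the $c_{ij}$ with $i\le j$ are independent. The entries within a row or column are still independent, so $v$ is unchanged. The lower bound on $V$ comes from the following stronger statement.

**THEOREM 3.3 (Cut Theorem).** *For each $K$ and $0<\varepsilon\le1/8$ there is $\kappa>0$ with the following property. In either model, with high probability as $d\to\infty$, the network of density $q=p_5$ satisfies*
$$\operatorname{cut}(X,Y)\ge v(p)+\kappa pxy\qquad\text{for all }X\subseteq S,\ Y\subseteq T.$$

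### 3.1. Analysis of the cuts

We shall bound the probability of a violation for one fixed $X$ and all $Y$ at once. There are too many sets $X$ for a direct union bound. We show instead that the set $X$ in a minimal violation consists almost entirely of sources with large supplies, and there are few such sets. Very small sets $X$ are treated separately.

Choose constants in the following order:
$$\beta=\frac{\lambda\kappa_0}8,\quad\eta=\frac{\varepsilon\beta}{11},\quad C_1=2K+\frac1\theta,\quad\kappa=\min\Big\{\frac{\kappa_0}2,\frac{\eta}{4\log(1/\theta)},\frac\beta{C_1}\Big\},\quad\delta=\frac\kappa{8K}.$$
Put $W=A+B-v(p)$, so that $W\ge\max(A,B)$. By (1)–(3), for all $X$ and $Y$,
$$a(X)+\sum_j\mathrm E_p(b_j-Z_x)^+\le W,\qquad b(Y)+\sum_i\mathrm E_p(a_i-Z_y)^+\le W,\tag{4}$$
$$B+\sum_i\mathrm E_p(a_i-R_i)^+\le W.\tag{5}$$

Call $(X,Y)$ *bad* if it violates the Cut Theorem, that is, if
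$$a(X)+b(Y)-c(X,Y)>W-\kappa pxy.$$
Call it a *candidate* if $a(X)+b(Y)>W-pxy$. Being a candidate does not depend on the capacities. Every bad pair is a candidate, and both sets in a candidate are nonempty.

**LEMMA 3.1.** *Fix $X$ and $y$. At density $q$, the probability that $(X,Y)$ is bad for some $Y$ of size $y$ is at most $e^{-4\beta pxy}$.*

PROOF. The function $F=\sum_j(b_j+\kappa_0px-c(X,j))^+$ is $2K$-decreasing in either model. By (4) and the Shift Lemma, $\mathrm E_{p_4}F\le W-a(X)$. If $(X,Y)$ is bad, then
$$F\ge b(Y)+\kappa_0pxy-c(X,Y)>W-a(X)+\kappa_0pxy/2.$$
Apply Lemma 2.1(b). □

**LEMMA 3.2.** *If $(X,Y)$ is a candidate and $Y_0\subseteq Y$, then*
$$\sum_{i\notin X}\mathrm E_p(a_i-Z_{|Y_0|})^+\le2Kpxy+b(Y\setminus Y_0),\tag{6}$$
$$\sum_{j\notin Y}\mathrm E_p(b_j-Z_x)^+\le2Kpxy,\tag{7}$$
$$m/x\le e^{C_1py},\qquad n/y\le e^{C_1px}.\tag{8}$$

PROOF. By (4), the sum in (6), taken over all $i$, is at most
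$$W-b(Y_0)<a(X)+pxy+b(Y\setminus Y_0).$$
The terms with $i\in X$ contribute at least $a(X)-Kpxy$. This proves (6), and (7) is symmetric.

When $Y_0=Y$, each term in (6) is at least $(1-p)^y\ge e^{-py/\theta}$. Hence $m/x\le1+2Kpy\,e^{py/\theta}\le e^{C_1py}$. The other bound is symmetric. □

If a bad pair exists, choose one with $x+y$ least, and call it *minimal*. Sources and sinks play symmetric roles, so it suffices to exclude minimal pairs with $x\le y$.

Write $Q=py$. By (8), $d\le pn\le Qe^{C_1Q}$. Thus $Q\to\infty$ uniformly over all candidates with $x\le y$, and we may assume that $Q$ exceeds any given constant. Deleting a source from a minimal pair leaves a pair that is not bad. Comparing the two inequalities gives
$$c(i,Y)<a_i+\kappa Q\qquad\text{for every }i\in X.\tag{9}$$

**LEMMA 3.3.** *With high probability there is no minimal bad pair with $x\le y$ and $px\ge e^{-\eta Q}$.*

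PROOF. Fix sizes $x,y$ in this range for which a candidate exists. Note that
$$y=Q/p\le xQe^{\eta Q}.\tag{10}$$
Call source $i$ *light* if $i>xe^{\beta Q}$, and put $s=\lceil\delta x\rceil$.

*Case 1 [$X$ has fewer than $s$ light sources].* Choose the light and the other members of $X$ separately. By (8), the number of possible sets $X$ is at most
$$\big(e^{1+\beta Q}\big)^x\big(e^{1+C_1Q}/\delta\big)^{\delta x}\le e^{3\beta xQ}.$$
By Lemma 3.1, this case has probability at most $e^{-\beta xQ}\le e^{-3\eta Qs}$.

*Case 2 [$X$ has at least $s$ light sources].* We first replace $Y$ by a subset for which there are few choices. Put $\rho=e^{2\eta Q}$ and
$$H=\{j:b_j>Kpx(1+2\rho)\}.$$
For a candidate $(X,Y)$ of the given sizes, each $j\in H\setminus Y$ contributes more than $2Kpx\rho$ to (7). Hence $|H\setminus Y|\le y/\rho$, and $|H|\le2y$.

Let $\mathcal Y$ be the deterministic family of all sets $Y_0=Y\cap H$ arising from these candidates. By (10),
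$$\log|\mathcal Y|\le(y/\rho)\log(2e\rho)\le xQe^{-\eta Q}(2+2\eta Q)\le x.$$

Fix $Y_0\in\mathcal Y$ and put $\pi_i=\mathrm P_p[Z_{|Y_0|}<a_i]$. For a candidate that gives rise to $Y_0$, we have $b(Y\setminus Y_0)\le3K\rho xQ$. So (6) yields
$$\sum_i\pi_i\le x+2KxQ+3K\rho xQ\le xe^{3\eta Q}.$$
The $\pi_i$ are nonincreasing, so $\pi_i\le e^{(3\eta-\beta)Q}$ for light $i$. Since $\varepsilon\beta=11\eta$, we obtain
$$\sum_{i\text{ light}}\pi_i^{1+\varepsilon}\le xe^{-5\eta Q}.\tag{11}$$

By (9), Case 2 produces some $Y_0\in\mathcal Y$ and a set $I$ of $s$ light sources such that
$$c(i,Y_0\setminus I)<a_i+\kappa Q\qquad(i\in I).$$
Here we have discarded the sinks whose indices lie in $I$. For fixed $Y_0$ and $I$, this makes the $s$ events independent in both models.

We have $\mathrm E_qZ_s\le2K\delta Q+K\le\kappa Q/2$. So restoring the discarded summands adds at most $\kappa Q$ with probability at least $1/2$. By Lemma 2.1(c) and (a), the event for source $i$ therefore has probability at most
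$$2\,\mathrm P_q[Z_{|Y_0|}<a_i+2\kappa Q]\le2\theta^{-2\kappa Q-1}\pi_i^{1+\varepsilon}\le e^{\eta Q}\pi_i^{1+\varepsilon}.$$
Sum over $I$ and $Y_0$, using (11) and $x\le s/\delta$. The probability of Case 2 is at most
$$e^x\,\frac{(xe^{-4\eta Q})^s}{s!}\le\big(e^{1+1/\delta}\delta^{-1}e^{-4\eta Q}\big)^s\le e^{-3\eta Qs}.$$

It remains to sum over the sizes. By (10),
$$x^2y^2e^{-3\eta Qs}\le(s/\delta)^4Q^2e^{-\eta Qs},$$
which tends to 0 uniformly in $s\ge1$. Since $\sum_{x,y}x^{-2}y^{-2}$ converges, the lemma follows. □

**LEMMA 3.4.** *With high probability there is no bad pair with $x\le y$ and $px<e^{-\eta Q}$.*

PROOF. Put $\Lambda=pn\ge d$. For such a pair, (8) gives $y\ge n/2$. Consequently
$$px<e^{-\eta\Lambda/2},\qquad m/x\le e^{C_1\Lambda}.\tag{12}$$
Let $D_j$ be the number of $i\in X$ with $c_{ij}>0$, and put $g(X)=\sum_j(D_j-1)^+$. We first show that, with high probability,
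$$g(X)\le\frac{\kappa_0\Lambda x}{4K}\quad\text{for all nonempty }X\text{ satisfying (12)}.\tag{13}$$

Define the constant $z$ by $\log z=4K(C_1+1)/\kappa_0$. For large $\Lambda$ we have $zqx\le1$, and so
$$\mathrm E_qz^{(D_j-1)^+}\le1+\sum_{r\ge2}\frac{(qx)^rz^{r-1}}{r!}\le1+z(qx)^2.$$
In the independent model this gives $\mathrm E_qz^{g(X)}\le\exp(znq^2x^2)\le e^x$, by (12).

In the symmetric model the same estimate covers the columns outside $X$. The columns in $X$ are independent of these. They contribute at most twice the number of positive $c_{ij}$ with $i\le j$ in $X$, which costs a further factor $\exp(z^2qx^2)\le e^x$.

Thus a fixed $X$ violates (13) with probability at most $e^{2x-(C_1+1)\Lambda x}$. By (12) there are at most $e^{(1+C_1\Lambda)x}$ sets of size $x$. The total probability is at most $\sum_{x\ge1}e^{(3-\Lambda)x}=o(1)$, which proves (13).

Now retain one positive entry in each column that has one. This shows that
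$$\sum_j\min(b_j,c(X,j))\ge\sum_{i\in X}R_i-Kg(X),$$
and therefore $b(Y)-c(X,Y)\le B-\sum_{i\in X}R_i+Kg(X)$. If (13) holds and $(X,Y)$ is a bad pair in the stated range, it follows that
$$F:=\sum_i(a_i+\kappa_0\Lambda-R_i)^+\ge\sum_{i\in X}(a_i+\kappa_0\Lambda-R_i)>W-B+\kappa_0\Lambda/4.$$

The function $F$ does not depend on $X$, and it is $2K$-decreasing. Each $R_i$ is a sum of $n$ coordinates $\min(b_j,c_{ij})$. So (5) and the Shift Lemma give $\mathrm E_{p_4}F\le W-B$. By Lemma 2.1(b), the last display has probability at most $e^{-\lambda\kappa_0\Lambda/4}$. □

Lemmas 3.3 and 3.4 prove the Cut Theorem.

### 3.2. The upper bound and the threshold

**LEMMA 3.5.** *Suppose $p_3\le1$. In either model, the network of density $p$ has $V\le\lceil v(p_2)\rceil$ with high probability as $d\to\infty$.*

PROOF. Each expression in (1)–(3) is the expectation of an upper bound $U$ on $V$. For (1), take $X=\{1,\dots,k\}$ and the best $Y$ in Theorem 1.1; the case (2) is symmetric. For (3), bound the flow at each node separately. Choose $U$ with $\mathrm E_{p_2}U=v(p_2)$. It has the form
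$$U=U_0-F,\qquad F=\sum_{j=1}^r(h_j-Z^{(j)})^+.$$
Here $U_0$ is an integer, $r\in\{m,n\}$, the $h_j$ are positive integers, and each $Z^{(j)}$ is a sum of the same number $k$ of coordinates. The function $F$ is $2K$-decreasing.

If $k=0$ or $\mathrm E_{p_2}F<1$, then $U\le\lceil v(p_2)\rceil$ always holds. Otherwise put $G=\mathrm E_{p_1}F-\mathrm E_{p_2}F$. By Lemma 2.1(b), $\mathrm P_p[U>v(p_2)]\le e^{-\lambda G}$, so it suffices to show that $G\to\infty$.

Let $u_j=\mathrm P_{p_2}[Z^{(j)}<h_j]$. Lemma 2.2(a) gives $G\ge\varepsilon pk\sum_ju_j$. Also $u_j\ge(1-p_2)^k\ge e^{-2pk/\theta}$. If $pk\le(\theta/4)\log d$, then $G\ge\varepsilon\sqrt d$, and we are done. So assume $pk>(\theta/4)\log d$.

If some $u_j\ge(pk)^{-1/2}$, then $G\ge\varepsilon\sqrt{pk}$. If not, use the identity
$$\mathrm E(h-Z)^+=\sum_{t=1}^h\mathrm P[Z<t].$$
Every probability in the resulting expansion of $\mathrm E_{p_2}F$ is less than $(pk)^{-1/2}$. By Lemma 2.1(a), passing to density $p_1$ multiplies each by at least $(pk)^{\theta/2}$. Hence $G\ge(pk)^{\theta/2}-1$. In every case $G\to\infty$. □

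Theorem 3.1 follows from the Cut Theorem and Lemma 3.5, applied with a smaller $\varepsilon$, since $v$ is nondecreasing.

PROOF [Threshold Theorem]. Suppose $p\ge(1+\varepsilon)p^*$, and put $p'=p/\sqrt{1+\varepsilon}$. Then $v(p')>A-1$. The terms $k=m$ in (1) and $l=n$ in (2) give
$$n(1-p')^m<1,\qquad m(1-p')^n<1.$$
Since $p'$ is bounded away from 1, we get $d=\Omega(\log\max(m,n))$. Theorem 3.1 now gives $V>A-1$ with high probability, and $V$ is an integer.

Suppose instead that $p\le p^*/(1+\varepsilon)$. By passing to subsequences, we may assume that $d$ tends to infinity or is bounded. In the first case Theorem 3.1 gives $V\le\lceil v(p\sqrt{1+\varepsilon})\rceil\le A-1$ with high probability. In the second, the nodes on the larger side are isolated independently, each with probability bounded away from 0. □

## 4. Factors of random graphs

An *$f$-factor* of a graph on $\{1,\dots,n\}$ is a spanning subgraph in which vertex $i$ has degree $f_i$. Let $f_1\ge\dots\ge f_n\ge1$ be integers with even sum $\Phi$. Let $p^*$ be the infimum of the $p$ for which
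$$\sum_{i\le k}f_i<1+\sum_{j=1}^n\mathrm E\min\big(f_j,\operatorname{Bin}(k,p)\big)\qquad(1\le k\le n),\tag{14}$$
with $p^*=1$ if there is none. This is the threshold of §3 for $a=b=f$ and $K=1$.

**THEOREM 4.1 (Factor Theorem).** *Fix $\varepsilon>0$ and let $n\to\infty$, with $f$ as above depending arbitrarily on $n$. With high probability, $G_{n,p}$ has an $f$-factor if $(1+\varepsilon)p^*\le p\le1$, and has none if $p\le p^*/(1+\varepsilon)$.*

We use the following consequence of Tutte's $f$-factor theorem [Tu]. If $\Phi$ is even and $G$ has no $f$-factor, then there are vertex sets $X\subseteq Y$ such that
$$f(\overline Y)-f(X)+\sum_{i\in X}\deg_{G[Y]}(i)\le t-2,\tag{15}$$
where $t$ is the number of components of $G[Y\setminus X]$. These components will be controlled by a routine property of random graphs.

**LEMMA 4.1.** *Fix $C,\varepsilon>0$, and let $q\ge(1+\varepsilon)\log n/n$. With high probability, $G_{n,q}$ has no vertex set $U$ whose deletion leaves $t\ge2$ components with $|U|\le Ct$.*

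PROOF. The property is preserved by adding edges, so take $q=(1+\varepsilon)\log n/n$. Put $\ell=\lceil n/\log\log n\rceil$. Chernoff and union bounds give the following facts with high probability:

(i) all degrees are at least $c_0\log n$, for some $c_0=c_0(\varepsilon)>0$;

(ii) any two disjoint sets of size $\ell$ are joined by an edge;

(iii) for any fixed $C',c'>0$, each nonempty set of $r\le C'\ell$ vertices spans fewer than $c'r\log n$ edges.

For (ii), the failure probability is at most $4^ne^{-q\ell^2}$. For (iii), it is at most $\sum_{r\le C'\ell}[\,n\cdot O(r/n)^{c'\log n}]^r$.

Suppose $U$ exists. By (ii), $t<2\ell$, so $|U|=o(n)$. The largest component has at least $\ell$ vertices, since otherwise the components could be divided into two groups violating (ii). Hence the union $J$ of the other components has $t/2\le|J|<\ell$.

The set $J\cup U$ has at most $(1+2C)|J|$ vertices. By (i) it spans at least $c_0|J|\log n/2$ edges. This contradicts (iii). □

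PROOF [Factor Theorem]. Regard the random graph as the off-diagonal part of the symmetric model with $K=1$. The case $k=n$ of (14) implies $n(1-p)^n<1$, so $p^*\ge(1-o(1))\log n/n$.

For the negative assertion we may take $p=p^*/(1+\varepsilon)$. Lemma 3.5 gives $V\le\Phi-1$ with high probability. But the adjacency matrix of an $f$-factor would be a flow of value $\Phi$.

For the positive assertion, decrease $\varepsilon$ and write the given density as $q=p_5$, with $p>p^*$. Then $v(p)>\Phi-1$. Assume that the conclusions of the Cut Theorem and Lemma 4.1 hold, and suppose that $X\subseteq Y$ satisfy (15). The diagonal contributes at most $x$ to $c(X,Y)$, so
$$\kappa pxy-1<\operatorname{cut}(X,Y)-\Phi=f(\overline Y)-f(X)+c(X,Y)\le t-2+x.$$
Thus
$$y\ge t+x>1+\kappa pxy,\tag{16}$$
and in particular $px<1/\kappa$.

Now apply the first inequality of (4), with $W<\Phi+1$. Its terms with $j\in Y$ total at least $f(Y)-pxy$. Using (15), we obtain
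$$(n-y)(1-p)^x<f(\overline Y)-f(X)+1+pxy\le(1+1/\kappa)y.$$
Since $(1-p)^x\ge e^{-1/(\kappa\theta)}$, it follows that $y\ge c_1n$ for a constant $c_1>0$. For large $n$ we then have $\kappa py\ge2$, and (16) gives
$$t>1+c_1\kappa pnx/2.$$

The case $k=1$ of (14) gives $f_1<1+pn$. By (15),
$$|X\cup\overline Y|\le x+f(X)+t\le x(2+pn)+t\le Ct$$
for a constant $C$ depending only on $\varepsilon$. Deleting $X\cup\overline Y$ leaves $t\ge2$ components, contrary to Lemma 4.1. □

## 5. The realizability constant

We return to the setting of the Directed Transportation Theorem of [KMN]:

(a) $m=n$;

(b) the capacities are independent copies of a fixed random variable $\xi$ with values in $\{0,\dots,K\}$;

(c) $\xi$ has mean $1+\alpha>1$ and variance $\sigma^2$.

A pair $(a,b)$ is *$D$-realizable* if the numbers $a_i-D$ and $b_j-D$ are the row and column sums of a 0/1 matrix. It is shown in [KMN] that some constant $D$, obtained from the analysis of a particle process, guarantees feasibility with high probability.

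**THEOREM 5.1 (Realizability Theorem).** *Assume (a)–(c). For an integer $D\ge1$, the following are equivalent.*

*(i) As $n\to\infty$, the probability of feasibility tends to 1 uniformly over all $D$-realizable pairs.*

*(ii) $\mathrm E(k+D-Z_k)^+<D$ for every $k\ge1$.*

*The least such integer $D^*$ satisfies $D^*\le1+\sigma^2/(4\alpha)$ and*
$$D^*=\frac{\sigma^2}{2\pi\alpha}+O(K),$$
*where the implied constant is absolute.*

Put $e_k=\mathrm E\min(D,Z_k-k)$. Condition (ii) says that every $e_k$ is positive. Since $e_k$ is nondecreasing in $D$, the condition holds exactly when $D\ge D^*$.

### 5.1. Proof of the criterion

Suppose $e_k\le0$. Take the 0/1 matrix with $k$ rows of ones and all other entries zero. The corresponding instance has $k$ supplies equal to $n+D$, and every demand is $k+D$. With $X=\{1,\dots,k\}$, feasibility requires
$$\sum_j\min\big(D,c(X,j)-k\big)\ge kD.$$
The summands are i.i.d. with mean $e_k\le0$. They are nonconstant, because $\mathrm EZ_k>k$. By the central limit theorem the inequality has probability at most $1/2+o(1)$, so (i) fails.

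Now assume (ii). The network has density $q=\mathrm P[\xi>0]$. Write $e_k(p)$ for the value of $e_k$ at density $p$. By the Chernoff bound, $D-e_k(p)$ decays exponentially in $k$, uniformly for $p$ near $q$. By continuity we can therefore fix $p<q$ with $e_k(p)>0$ for all $k$.

For large $n$,
$$ne_k(p)>Dk-1\qquad(1\le k\le n).\tag{17}$$
Indeed, positivity suffices for bounded $k$, and $e_k(p)\ge D/2$ suffices for the remaining $k\le n/2$. The exponential bound covers $k>n/2$.

Let $M$ be a 0/1 matrix witnessing $D$-realizability, and put $t_j=\sum_{i\le k}M_{ij}$. Since $t_j\le k$ and $b_j\ge D+t_j$,
$$\min(b_j,Z_k)\ge t_j+\min(D,Z_k-k).$$
Thus the term (1) is at least $A-Dk+ne_k(p)$, which exceeds $A-1$ by (17). The terms (2) are symmetric.

In the same way,
$$R_i-a_i\ge-D+\sum_j\min(D,c_{ij}-1).$$
The summands are i.i.d. and bounded, with mean $e_1(p)>0$. So $\mathrm E_p(a_i-R_i)^+$ is exponentially small in $n$, and likewise at the sinks. Both terms (3) therefore exceed $A-1$. Hence $v(p)>A-1$, and Theorem 3.1 proves (i). □

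### 5.2. Evaluation of the constant

Put $s=\sigma^2/\alpha$. We begin with Scarf's bound [Sc], $\mathrm EU^+\le\frac12(\mathrm EU+\sqrt{\mathrm EU^2})$, which follows from the Cauchy–Schwarz inequality. Applied to $U=k+D-Z_k$, it shows that $e_k>0$ whenever
$$(D-\alpha k)^2+\sigma^2k<(D+\alpha k)^2,$$
that is, whenever $D>s/4$. This proves the first estimate. It also proves the second if $s=O(K)$. So assume that $s/K$ exceeds a sufficiently large absolute constant.

Let $N$ be a standard normal variable, and put
$$u=D/s,\qquad t=\alpha k/s,\qquad\psi(u,t)=\mathrm E\min(u,t+\sqrt t\,N).$$
The variable $Z_k-k$ has mean $st$ and variance $s^2t$. The mean central limit theorem [Go] bounds its $L^1$-Wasserstein distance from the normal law with these moments by $\mathrm E|\xi-\mathrm E\xi|^3/\sigma^2\le K$. Therefore
$$|e_k-s\,\psi(u,t)|\le K\qquad\text{for all }k.\tag{18}$$

**LEMMA 5.1.** *Let $u_0=1/(2\pi)$. Then $\psi(u_0,t)\ge0$ for all $t>0$, with equality at $t=u_0$.*

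PROOF. Let $L(z)=\mathrm E(N-z)^+$ and $z=(u_0-t)/\sqrt t$. Then
$$\psi(u_0,t)=t-\sqrt t\,L(z)=u_0-\sqrt t\,L(-z).$$
A negative value would imply $L(z)L(-z)>u_0$. But $L$ is obtained from the normal density by two tail integrations, so it is log-concave [Pr]. Hence $L(z)L(-z)\le L(0)^2=u_0$. At $t=u_0$ we have $z=0$, and the value is 0. □

*Lower bound.* Since $\alpha\le K$, we can choose $k$ with $u_0\le t\le u_0+K/s$. For $u\le u_0$,
$$\psi(u,t)\le\psi(u,u_0)+3K/s\le-(u_0-u)/2+3K/s.$$
By (18), $e_k\le0$ whenever $D\le su_0-8K$.

*Upper bound.* Take $D=\lceil su_0+CK\rceil$, where $C$ is an absolute constant chosen below. We may assume $u\le1$.

If $t\ge10^{-4}$, then $\mathrm P[t+\sqrt tN>1]\ge c_2$ for an absolute constant $c_2>0$. Lemma 5.1 gives $\psi(u,t)\ge c_2(u-u_0)$. With $C=2/c_2$, it follows from (18) that $e_k>0$.

If $t<10^{-4}$, put $U=Z_k-\mathrm EZ_k$ and $r=D-\alpha k\ge s/10$. Then $e_k=st-\mathrm E(U-r)^+$. Since $\mathrm EU^4\le3\sigma^4k^2+K^2\sigma^2k$,
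$$\mathrm E(U-r)^+\le\frac{\mathrm EU^4}{r^3}\le1000\,st\Big(3t+\frac{K^2}{s^2}\Big)<st,$$
provided $s\ge100K$. Again $e_k>0$. This completes the proof of Theorem 5.1. □

## 6. Further work

*Bounded degrees.* The condition $d\to\infty$ cannot be removed from Theorem 3.1. For $m=n$, unit data and $p=c/n$, the quantity $v(p)$ is the expected number of nonisolated sinks. A maximum matching misses linearly many of these, because linearly many components consist of one source and two sinks. It would be interesting to combine our formula with that of [LLM] in a single statement.

*The critical window.* We have located the threshold only to first order. Its width, as a function of the supplies and demands, remains to be determined.

*Mimicking the truncated relaxation.* Can the terms (1)–(3) guide a linear time mimicking algorithm that succeeds at every density above $(1+\varepsilon)p^*$?
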